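# Graph Scattering with Symmetric Attention Heads: Forest Inequalities and a Sharp Rate in the Number of Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive graph scattering networks learn their diffusion operator as an average of $h$ attention heads, each built from a symmetric affinity. We determine how far this design can go in discrete time, when the affinities and self-diffusion probabilities are otherwise unrestricted. The kernels that it can approximate with arbitrarily many heads form an explicit polytope, defined by one forest inequality for each set of nodes. On graphs of maximum degree at most $\Delta\ge3$, the worst-case total variation error of $h$ heads on this polytope is $\Theta(\min\{\Delta/h,\,h^{-1/2}\})$, with no dependence on the number of nodes. The lower bound comes from an explicit bipartite graph, and learning the mixing weights does not improve the rate $h^{-1/2}$ over all graphs. For fixed depth and number of scales, the same rates hold for mean-pooled scattering representations of signals with bounded mean absolute value.

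## 1 Introduction

Scattering networks compute features by alternating wavelet filters with a pointwise nonlinearity and then averaging (Mallat (2012)). On graphs, the filters are commonly differences of powers of a diffusion operator (Coifman & Maggioni (2006); Gama et al. (2019); Gao et al. (2019)). One operator therefore determines the whole representation.

The paper *Graph Scattering Networks with Adaptive Diffusion Kernel*, cited here as AGSN, proposes to learn this operator. Its theory is formulated for general diffusion operators that need not be self-adjoint. Its trainable kernel is more special: each attention head normalizes a symmetric affinity, and the heads are averaged. Its conclusion asks for designs that go further beyond self-adjoint kernels.

A single head is a reversible Markov chain, but an average of heads need not be, since different heads can have different stationary distributions. Two questions follow. How much of the general class does the design already cover? How many heads does it need to cover it?

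In this work, we answer both questions for discrete-time diffusion on a given graph.

- **The reachable kernels.** A kernel $p$ is a limit of averages of heads if and only if $\sum_{\{u,v\}\subseteq S}\max\{p(u,v),p(v,u)\}\le |S|-1$ for every nonempty node set $S$.
- **A lower bound.** An explicit average of $O(h)$ limiting heads on $O(\sqrt h)$ nodes is at total variation distance $\Omega(h^{-1/2})$ from every mixture of $h$ heads. A single first-order scattering coefficient detects this gap on a suitable input.
- **A matching upper bound.** Any number of heads can be replaced by $h$ new heads with total variation error $O(\min\{\Delta/h,h^{-1/2}\})$ at every node.

For comparison, the standard method of sampling components gives error $O(\sqrt{(\Delta+\log n)/h})$ on $n$ nodes, and general softmax mixtures need a number of components that grows with the number of items (Chierichetti et al. (2021)). Our upper bound concerns unrestricted symmetric heads. Realizing them in AGSN uses distinct node descriptors, and an embedding and hyperparameters that may depend on the graph and the target. The lower bound applies to every choice of these parameters.

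Section 2 collects background, and Section 3 describes the architecture. Section 4 identifies the reachable kernels (Sec. 4.1), constructs the hard example (Sec. 4.2), establishes the rate (Sec. 4.3), transfers it to scattering (Sec. 4.4), and discusses complexity (Sec. 4.5). Section 5 reviews related work. The proofs are in the Appendix.

## 2 Preliminaries

**Kernels:** Throughout, $G=(V,E)$ is a finite, simple, connected graph with $n\ge2$ nodes. A kernel on $G$ is a function $a:V\times V\to[0,1]$ that satisfies $\sum_v a(u,v)=1$ and vanishes on distinct non-adjacent nodes. We identify it with the left-stochastic operator $(Ax)(v)=\sum_u a(u,v)x(u)$. Its *arcs* are the pairs $(u,v)$ with $u\ne v$ and $a(u,v)>0$. Its *self-diffusion* at $u$ is $a(u,u)$. We write $a(u,S)=\sum_{v\in S}a(u,v)$ and $t_+=\max\{t,0\}$.

**Distance:** We use the $\ell^1$ operator norm, in which every kernel is nonexpansive:
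$$\|A-P\|=\max_u\sum_v|a(u,v)-p(u,v)|=2\max_u\sum_v\big(p(u,v)-a(u,v)\big)_+ .$$
This is twice the largest total variation distance between corresponding transition laws.

**Disjoint branchings** (Edmonds (1973); Schrijver (2003), Theorem 53.1, with arcs reversed)**:** Let $R_1,\dots,R_h$ be nonempty node sets in a directed multigraph. Suppose that at least $\#\{i:R_i\cap S=\emptyset\}$ arcs leave every nonempty node set $S$. Then there are pairwise disjoint acyclic arc sets $B_1,\dots,B_h$ such that, in $B_i$, the nodes of $R_i$ have out-degree zero and all other nodes have out-degree one.

**Local lemma** (Erdős & Lovász (1975); Alon & Spencer (2016), Lemma 5.1.1)**:** Consider finitely many events, each determined by a subset of a family of independent random variables. Suppose that numbers $x_{\mathcal E}\in[0,1)$ satisfy $\Pr(\mathcal E)\le x_{\mathcal E}\prod_{\mathcal E'}(1-x_{\mathcal E'})$ for every $\mathcal E$, where $\mathcal E'$ ranges over the other events sharing a variable with $\mathcal E$. Then with positive probability no event occurs.

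**Concentration** (Hoeffding (1963))**:** If $Z$ is a sum of independent variables with values in intervals $[0,w_j]$, then $\Pr(Z>\mathbb EZ+t)\le\exp(-2t^2/\sum_jw_j^2)$ for $t>0$.

## 3 Adaptive Graph Scattering Transform

### 3.1 Wavelets and scattering

Fix $J\ge1$ scales and $m\ge2$ layers. The wavelets of $A$ are $\psi_0=I-A$ and $\psi_j=A^{2^{j-1}}-A^{2^j}$ for $1\le j<J$. Let $\rho$ be the modulus or ReLU, and let $Ux=\frac1n\sum_ux(u)$. The scattering representation is
$$\Phi_A(x)=\big[\,U\rho\psi_{j_l}\cdots\rho\psi_{j_1}x\,\big]_{0\le l<m,\ 0\le j_1,\dots,j_l<J}.$$
We compare representations by
$$d_\Phi(A,P)=\sup\{\|\Phi_A(x)-\Phi_P(x)\|_2:\ U|x|\le1\}.$$

### 3.2 Symmetric heads

A *head* is specified by a positive symmetric affinity $k$ on the edges and numbers $s_u\in(0,1)$. With $K_u=\sum_{v\sim u}k(u,v)$, it is the kernel
$$a(u,v)=s_u\,k(u,v)/K_u\quad(v\sim u),\qquad a(u,u)=1-s_u. \tag{1}$$
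The weights $\mu(u)=K_u/s_u$ satisfy detailed balance:
$$\mu(u)a(u,v)=\mu(v)a(v,u). \tag{2}$$

AGSN maps node descriptors to embeddings $z_u$ and takes
$$k(u,v)=\exp\Big(k_1\frac{\langle z_u,z_v\rangle}{\|z_u\|_2\|z_v\|_2}\Big),\qquad s_u=(1-k_2)\,\sigma(\langle z_u,\alpha\rangle)+k_2/2,$$
where $\sigma$ is the sigmoid. Every such kernel has the form (1).

The converse holds if the descriptors are distinct and the embeddings, $k_1$ and $k_2$ are free. Let $B$ equal $\log k$ on edges and zero elsewhere. For large $k_1$, the matrix $I+B/k_1$ is positive definite, so it is the Gram matrix of linearly independent unit vectors $z_u\in\mathbb R^n$. These vectors reproduce $k$. For small $k_2$, linear independence lets us choose $\alpha$ to reproduce every $s_u$.

Let $\mathcal K_1(G)$ be the closure of the set of heads. Let $\mathcal K_h(G)$ consist of the uniform averages of $h$ elements of $\mathcal K_1(G)$, as in AGSN. Let $\mathcal M_h(G)$ consist of all convex combinations of $h$ such elements, which corresponds to learning the mixing weights too. These sets are compact, and passing to the closure does not change approximation errors.

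## 4 Limits of Multi-Head Diffusion Kernels

### 4.1 The reachable kernels

Let $\mathcal F(G)$ be the polytope of kernels that satisfy
$$\sum_{\{u,v\}\subseteq S}\max\{p(u,v),p(v,u)\}\le|S|-1\qquad(\emptyset\ne S\subseteq V), \tag{3}$$
where the sum is over unordered pairs of distinct nodes. These are the inequalities of the forest polytope, applied to the larger of the two transition probabilities on each edge.

**Theorem 4.1** *For every $G$,*
$$\overline{\textstyle\bigcup_h\mathcal K_h(G)}=\operatorname{conv}\mathcal K_1(G)=\mathcal F(G).$$
*Moreover, a kernel in $\mathcal F(G)$ whose entries are multiples of $1/h$ belongs to $\mathcal K_h(G)$.*

The proof is given in Appendix A.2. It follows that the gap between multi-head kernels and general kernels depends only on the length of a shortest cycle.

**Corollary 4.1** *Let $G$ have finite girth $\gamma$.*

*(i) The largest distance from a kernel on $G$ to $\mathcal F(G)$ is exactly $2/\gamma$.*

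*(ii) Every kernel with self-diffusion at least $1/\gamma$ at all nodes lies in $\mathcal F(G)$. Every kernel with self-diffusion at least $1/2$ at all nodes lies in $\mathcal K_2(G)$. Neither threshold can be lowered.*

The proof is given in Appendix A.3.

### 4.2 A kernel that needs many heads

Fix an integer $L\ge1$. Take a cycle on the nodes $0,1,\dots,2L+7$, called the *ring*, and call $2,4,\dots,2L$ the *exits*. Add $L$ *outer nodes*, each adjacent to node $0$ and to all exits. The resulting graph $G_L$ is bipartite, with $3L+8$ nodes and maximum degree $L+2$. Let $f$ send each ring node to its successor on the ring and each outer node to $0$.

For $0<\omega\le\min\{L^{-2},(8L)^{-1}\}$, define the kernel $P_{L,\omega}$ as follows:

- Each exit moves to each outer node with probability $\omega$.
- Each outer node stays in place with probability $L\omega$.
- Each of the $L+8$ remaining ring nodes stays in place with probability $(1-L^2\omega)/(L+8)$.
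- All other mass at a node $u$ moves to $f(u)$.

In particular, $p(u,f(u))\ge7/8$ for every $u$, and the reverse of an arc is never an arc.

**Proposition 4.1** *The kernel $P=P_{L,\omega}$ lies in $\mathcal F(G_L)$, and it lies in $\mathcal K_{L^2}(G_L)$ when $\omega=L^{-2}$. Let $A=\sum_i\lambda_iA_i$ be a finite convex combination of elements of $\mathcal K_1(G_L)$, and let $b=\#\{i:\lambda_i<2\omega\}$. Then*
$$\sum_{u\ne v}|a(u,v)-p(u,v)|\ge\frac\omega2\,(L^2-b). \tag{4}$$

The proof is given in Appendix A.4. A reversible head cannot carry mass around the whole ring in one direction only, so it must interrupt the ring somewhere. The target allows just one interruption per head on average. An outer node that receives mass at the interruption must in turn give up its move to node $0$, which the target rarely allows. Each head can therefore serve only a few of the $L^2$ arcs from exits to outer nodes.

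### 4.3 The sharp rate

The next result shows that no other graph or kernel is harder by more than a constant factor.

**Proposition 4.2** *Let $G$ have maximum degree at most $\Delta$, and let $P\in\mathcal F(G)$. For every $h\ge1$ there is an $A\in\mathcal K_h(G)$ with*
$$\|A-P\|\le\min\{2\Delta/h,\ 1000/\sqrt h\}.$$
*For $h\ge250000$, the constant $1000$ can be replaced by $13$.*

The proof is given in Appendix A.5. We round $P$ down to multiples of $1/h$ and decompose the rounded part exactly. The remainder may have arbitrarily many small entries. We distribute it among the heads after making each node absorbing in about $\sqrt h$ of them. A suitable ordering bounds the total weight that relies on each absorbing choice, so the local lemma applies without a degree assumption.

Define the worst-case error of $h$ heads by
$$e_h(G)=\max_{P\in\mathcal F(G)}\ \min_{A\in\mathcal K_h(G)}\|A-P\|,$$
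and define $e_h^*(G)$ in the same way with $\mathcal M_h(G)$.

**Theorem 4.2** *For all integers $h\ge1$ and $\Delta\ge3$,*
$$\frac1{528}\min\Big\{\frac\Delta h,\frac1{\sqrt h}\Big\}\le\sup_{G:\ \max\deg G\le\Delta}e_h(G)\le1000\min\Big\{\frac\Delta h,\frac1{\sqrt h}\Big\}. \tag{5}$$
*With learned mixing weights and no degree restriction,*
$$\frac1{128\sqrt h}\le\sup_Ge_h^*(G)\le\frac{1000}{\sqrt h}. \tag{6}$$

The proof is given in Appendix A.6. Both lower bounds hold even if the maximum over nodes in $\|A-P\|$ is replaced by the average.

### 4.4 Scattering representations

The nonlinearity and pooling discard information, so a lower bound for kernels does not immediately apply to the network output. On $G_L$, however, the single coefficient $U\rho\psi_0x$, evaluated on suitable inputs, detects the error.

**Lemma 4.1** *For $P=P_{L,\omega}$ and every kernel $A$ on $G_L$,*
$$d_\Phi(A,P)\ge\min\Big\{\frac{L\omega}9,\ \frac1{206},\ \frac{\|A-P\|}{86}\Big\}.$$

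**Theorem 4.3** *Fix $m\ge2$ and $J\ge1$. The rates in (5) and (6) remain valid when $\|A-P\|$ is replaced by $d_\Phi(A,P)$. The lower constants are absolute, and the upper constants depend only on $m$ and $J$.*

Both proofs are given in Appendix A.7.

### 4.5 Complexity

**Approximate representation:** As $\epsilon\to0$, $\Theta(\epsilon^{-2})$ heads are necessary and sufficient to reach error $\epsilon$ on $\mathcal F(G)$ for every $G$. The heads must in general be rebuilt, since pruning can fail. On the complete graph with $n$ even, the simple random walk is an average of $n-1$ perfect matchings, each in $\mathcal K_1$ by Lemma A.1. Any mixture of $h$ of these matchings has error at least $2(1-h/(n-1))$.

**Exact representation:** Kernels lie in an affine space of dimension $2|E|$, so Carathéodory's theorem gives $\mathcal F(G)=\mathcal M_{2|E|+1}(G)$. This is optimal up to a factor $2+o(1)$. Indeed, $G_L$ has $L^2+3L+8$ edges, and (4) shows that $P_{L,L^{-2}}$ needs $L^2$ heads for $L\ge8$.

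**Changing the clock:** The lower bounds compare kernels at equal diffusion times. For any kernel $P$, Corollary 4.1 gives $A=(I+P)/2\in\mathcal K_2(G)$, and $e^{2t(A-I)}=e^{t(P-I)}$. Likewise, an Euler step of size $2\tau$ for $A$ equals one of size $\tau$ for $P$. In the continuous variant of AGSN, two unrestricted heads can thus approximate every diffusion on $G$ if time is doubled.

## 5 Related Works

Perlmutter et al. (2023) analyze scattering with asymmetric matrices that are self-adjoint in a weighted inner product, as a single head is. Pistone & Rogantin (2013) study the algebraic structure of reversible chains, and Nielsen & Weber (2015) compute nearest reversible chains. That a mixture of reversible chains can have a drift is familiar from Parrondo's paradox (Harmer & Abbott (1999)). We are not aware of an earlier description of their convex hull, or of the rates (5) and (6). Limits on attention caused by head width, rather than symmetry, are studied by Bhojanapalli et al. (2020) and in *The Convex Hull of Scalar Softmax Attention*.

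The closest quantitative results concern sparse mixtures. The approximate Carathéodory theorem uses $O(q/\epsilon^2)$ points in the unit ball of $\ell^q$, for $2\le q<\infty$ (Barman (2015); Mirrokni et al. (2017)). It gives no dimension-free bound in our norm. Sharpening McFadden & Train (2000), Chierichetti et al. (2021) show that $\tilde\Theta(N)$ logit components are needed, in the worst case, to approximate a random utility model on all subsets of $N$ items. A head is a logit model whose items are edges and loops, with one choice set per node. Each item then belongs to at most two choice sets, and Theorem 4.2 shows that the dependence on the number of items disappears in this setting.

Our decomposition rests on Edmonds (1973). Its pieces are closely related to the matching forests of Giles (1982). Splitting weights by magnitude before applying the local lemma follows Harvey (2015), who treats the discrepancy of matrices with bounded row and column sums.

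## 6 Conclusions

We characterized the kernels that averages of unrestricted symmetric heads can approximate, and found the sharp worst-case rate in the number of heads. The rate also governs scattering representations at fixed depth and number of scales.

We have not optimized the constants, and the $h^{-1/2}$ upper bound is uninformative at the eight heads used in the experiments of AGSN. The rate under a fixed embedding dimension or a fixed $k_1$ remains open. So does the question of whether $\mathcal K_3(G)$ contains every kernel with self-diffusion at least $1/3$.

# A Appendix

## A.1 Limits of heads

**Lemma A.1** *Suppose that every directed cycle of arcs of a kernel $q$ consists of two nodes $u,v$ with $q(u,v)=q(v,u)=1$. Then $q\in\mathcal K_1(G)$.*

**Proof:** The strongly connected components are single nodes or such pairs. Hence there is a function $\phi:V\to\mathbb Z_{\ge0}$ that is constant on each pair and strictly increasing along all other arcs. For $t>1$, define on the edges
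$$k_t(u,v)=t^{-1}+\max\{t^{\phi(u)}q(u,v),\ t^{\phi(v)}q(v,u)\}.$$
This affinity is positive and symmetric. If $q(v,u)>0$, then either $\phi(v)<\phi(u)$ or $u,v$ form one of the pairs. It follows that $t^{-\phi(u)}k_t(u,v)\to q(u,v)$ on every edge as $t\to\infty$.

The limiting off-diagonal sums are at most one. We can therefore choose positive $\beta_t\to1$ such that $s_u=\beta_tt^{-\phi(u)}\sum_{v\sim u}k_t(u,v)<1$ for all $u$. The heads (1) with these parameters converge to $q$. ∎

## A.2 Proof for Theorem 4.1

The main step is an integer decomposition. We view a nonnegative integer matrix as a directed multigraph.

**Lemma A.2** *Let $c$ be a nonnegative integer matrix on $V$ with zero diagonal. Suppose that $c(u,V)\le h$ for every $u$, and that*
$$\sum_{\{u,v\}\subseteq S}\max\{c(u,v),c(v,u)\}\le h(|S|-1)$$
*for every nonempty $S$. Then the arcs of $c$ can be partitioned into digraphs $F_1,\dots,F_h$, each with out-degrees at most one and no directed cycle of length greater than two.*

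**Proof:** *Step 1: blocks.* For integers $0\le y_{uv}=y_{vu}\le\min\{c(u,v),c(v,u)\}$, put
$$y(S)=\sum_{\{u,v\}\subseteq S}y_{uv},\qquad z(S)=\sum_{u\in S}c(u,S)-y(S).$$
Call $y$ feasible if $z(S)\le h(|S|-1)$ for every nonempty $S$. The largest allowed $y$ is feasible by hypothesis. Choose a feasible $y$ that minimizes $y(V)$, and call $S$ *tight* if $z(S)=h(|S|-1)$.

Singletons are tight. Since $z$ sums nonnegative weights over pairs, intersecting tight sets $S,T$ satisfy
$$z(S\cup T)\ge z(S)+z(T)-z(S\cap T)\ge h(|S\cup T|-1).$$
Their union is therefore tight, and the maximal tight sets partition $V$. Call them *blocks*. Every pair with $y_{uv}>0$ lies in one block, since otherwise $y_{uv}$ could be decreased by one.

*Step 2: tokens.* Give each block $K$ the following tokens, each with a root set:

- one token for every arc $(u,v)$ leaving $K$, with root set $\{u\}$;
- $h-c(u,V)$ idle tokens for every $u\in K$, with root set $\{u\}$;
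- $y_{uv}$ pair tokens for every $\{u,v\}\subseteq K$, with root set $\{u,v\}$.

A token of the first type carries its arc. A pair token carries one copy of $(u,v)$ and one of $(v,u)$. The number of tokens is
$$\sum_{u\in K}(h-c(u,K))+y(K)=h|K|-z(K)=h.$$

*Step 3: inside a block.* Consider the arcs inside $K$ that no token carries. Let $\emptyset\ne S\subseteq K$, and let $y'$ be the sum of $y_{uv}$ over $u\in S$ and $v\in K\setminus S$. Exactly $\sum_{u\in S}c(u,K\setminus S)-y'$ of these arcs leave $S$. Exactly $\sum_{u\in S}(h-c(u,K))+y(S)+y'$ tokens have a root set meeting $S$. The two numbers add to $h|S|-z(S)\ge h$.

Edmonds' theorem now gives disjoint branchings in $K$, one per token, with the prescribed root sets. A node $u$ is a non-root in $c(u,K)-\sum_vy_{uv}$ of them. This equals its out-degree among the arcs under consideration, so all these arcs are used.

*Step 4: between blocks.* Form a multigraph whose nodes are the blocks and one extra node $*$. A token of the first type becomes an arc from its block to the block that it enters. Every other token becomes an arc from its block to $*$.

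Take $t\ge1$ blocks with union $S$. The number of tokens running between them is
$$z(S)-\sum_{K\subseteq S}z(K)\le h(|S|-1)-h(|S|-t)=h(t-1).$$
Thus at least $h$ of their $ht$ tokens leave this set of blocks. Edmonds' theorem, with every root set equal to $\{*\}$, partitions the tokens into $h$ acyclic families, each with one token from every block.

Let $F_i$ consist of the arcs carried by the tokens of family $i$, together with their branchings from Step 3. These sets partition the arcs of $c$ and have out-degrees at most one. No directed cycle passes between blocks. A cycle inside a block must use an arc of a pair token, so it is the 2-cycle of that token. ∎

**Proof of the theorem:** Consider a head, and order $S$ by nondecreasing $\mu$. By (2), $a(u,v)\ge a(v,u)$ whenever $u$ precedes $v$. Charge each term of (3) to its earlier node. Each node is charged at most one, and the last node is charged nothing. Thus every head satisfies (3). Since $\mathcal F(G)$ is closed and convex, it contains $\operatorname{conv}\mathcal K_1(G)$. This compact set in turn contains $\overline{\bigcup_h\mathcal K_h(G)}$.

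Now let $P\in\mathcal F(G)$, and put $c(u,v)=\lfloor hp(u,v)\rfloor$ off the diagonal. Apply Lemma A.2. Let $Q_i$ follow the arc of $F_i$ where there is one, and stay in place elsewhere. Lemma A.1 gives $Q_i\in\mathcal K_1(G)$. The average $A=\frac1h\sum_iQ_i$ has off-diagonal entries $c(u,v)/h$, so
$$\|A-P\|\le2\Delta/h, \tag{7}$$
where $\Delta$ bounds the degrees. If $hp$ is integral, then $A=P$. Letting $h\to\infty$ in (7) gives the remaining inclusion. ∎

## A.3 Proof for Corollary 4.1

**Proof:** Suppose that all self-diffusion is at least $1/\gamma$. If $|S|<\gamma$, then $S$ spans at most $|S|-1$ edges, and (3) holds. If $|S|\ge\gamma$, the left side of (3) is at most $(1-1/\gamma)|S|\le|S|-1$. The kernel therefore lies in $\mathcal F(G)$. In particular, any kernel $P$ is within $2/\gamma$ of $(1-1/\gamma)P+I/\gamma\in\mathcal F(G)$.

Let $P_\theta$ advance along a fixed shortest cycle with probability $1-\theta$ and otherwise stay in place. Nodes off the cycle always stay. By (3), every kernel in $\mathcal F(G)$ gives probability at most $1-1/\gamma$ to some forward step of this cycle. Hence $P_0$ is at distance at least $2/\gamma$ from $\mathcal F(G)$, and $P_\theta\notin\mathcal F(G)$ for $\theta<1/\gamma$.

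Suppose that all self-diffusion of $P$ is at least $1/2$, and order the nodes. Let $Q_1$ have entries $2p(u,v)$ for $u<v$, and let $Q_2$ have entries $2p(u,v)$ for $u>v$, with the remaining mass on the diagonal in each case. Both kernels are acyclic, and their average is $P$.

Finally, let $\theta<1$ and $P_\theta=(Q_1+Q_2)/2$ with $Q_i\in\mathcal K_1(G)$. By (2) and continuity, the products of the entries of $Q_1$ around the cycle are equal in the two directions. The backward product is zero, so some forward entry of $Q_1$ vanishes. On that arc, $1-\theta\le1/2$. ∎

## A.4 Proof for Proposition 4.1

**Proof:** Consider deterministic kernels that follow $f$ except for one of two changes:

- One exit moves to one outer node, and that outer node stays in place. Give each of these $L^2$ kernels weight $\omega$.
- One ring node other than an exit stays in place. Give each of these $L+8$ kernels weight $(1-L^2\omega)/(L+8)$.

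All these kernels are acyclic, and their mixture is $P$. Lemma A.1 and Theorem 4.1 give the membership claims.

For (4), we may assume by continuity that each $A_i$ is a head, with weights $\mu_i$ as in (2). On each arc $(u,v)$ of $P$, define
$$q_i(u,v)=a_i(u,v)\,\mathbf 1[\mu_i(v)>\mu_i(u)],\qquad q=\sum_i\lambda_iq_i.$$
Detailed balance gives $a_i(u,v)\le q_i(u,v)+a_i(v,u)$. Since $p(v,u)=0$ on the reverse of each arc,
$$\sum_{\text{arcs of }P}(p-q)_+\le\sum_{u\ne v}|a(u,v)-p(u,v)|. \tag{8}$$

The arcs of $P$ are of three kinds: ring arcs, *light* arcs from exits to outer nodes, and *return* arcs from outer nodes to $0$. Put $R=2L+8$ and
$$\Lambda(q)=\sum_{\text{ring}}q+\sum_{\text{light}}\min\{\omega,q\}+\frac12\sum_{\text{return}}q.$$
For $p$, the three sums are $R-1$, $L^2\omega$ and $L-L^2\omega$. Hence
$$\Lambda(p)=R-1+\frac L2+\frac{\omega L^2}2. \tag{9}$$

Fix $i$. Let $u_i$ maximize $\mu_i$ on the ring, and let $t_i$ count the outer nodes $v$ with $\mu_i(v)>\mu_i(u_i)$. Three bounds follow.

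1. The ring arc leaving $u_i$ has zero $q_i$-weight. The ring arcs, together with the light arcs not starting at $u_i$, thus have total $q_i$-weight at most $R-1$.
2. The return arcs of the $t_i$ counted nodes have zero $q_i$-weight. All return arcs thus have total $q_i$-weight at most $L-t_i$.
3. A light arc from $u_i$ has positive $q_i$-weight only if it ends at a counted node. Therefore
$$\sum_{v\text{ outer}}\min\{\omega,\lambda_iq_i(u_i,v)\}\le\min\{\lambda_i,\omega t_i\}\le\frac{\lambda_it_i}2+\frac\omega2\,\mathbf 1[\lambda_i<2\omega].$$

The last inequality is immediate if $\lambda_i\ge2\omega$, if $t_i=0$, or if $t_i\ge2$. In the remaining case it reads $\min\{\lambda_i,\omega\}\le(\lambda_i+\omega)/2$.

The function $x\mapsto\min\{\omega,x\}$ is subadditive on $[0,\infty)$, so
$$\Lambda(q)\le\sum_i\lambda_i\Big(R-1+\frac{L-t_i}2+\frac{t_i}2\Big)+\frac{\omega b}2=R-1+\frac L2+\frac{\omega b}2.$$
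Also $\Lambda(p)-\Lambda(q)\le\sum(p-q)_+$. Combining these bounds with (8) and (9) proves (4). ∎

## A.5 Proof for Proposition 4.2

**Proof:** The bound $2\Delta/h$ is (7). Any two kernels are within distance $2$, so the bound $1000/\sqrt h$ is trivial for $h<250000$. Assume from now on that $\kappa=\sqrt h\ge500$. This implies
$$e^{\kappa/2}\ge4h^{17}. \tag{10}$$

*Step 1: the integer part.* Off the diagonal, write $hp=c+w$ with $c$ integral and $0\le w<1$. Set both to zero on the diagonal. Decompose $c$ into $F_1,\dots,F_h$ by Lemma A.2. Call $u$ a *root* of $F_i$ if no arc of $F_i$ leaves it. Let $H_u$ be the set of indices $i$ for which $u$ is a root. Then
$$w(u,V)\le h-c(u,V)=|H_u|=:r_u\le h.$$

*Step 2: ordering the components.* Each weakly connected component of $F_i$ contains at most one root. Remove the components one at a time, as follows. When $t$ components remain, their roots send out total $w$-weight at most $th$. Some remaining component therefore receives weight at most $h$ from these roots. Remove it.

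For $i\in H_u$ and $w(u,v)>0$, call $(u,v)$ *open in $i$* if the component of $v$ is removed strictly after that of $u$. Otherwise call it *blocked in $i$*. The construction gives, for all $v$ and $i$,
$$\sum_{u:\ (u,v)\text{ blocked in }i}w(u,v)\le h. \tag{11}$$

*Step 3: choosing absorbing nodes.* Let $\xi_{v,i}$ be independent Bernoulli variables with mean $1/\kappa$. For $i\in H_u$ and $w(u,v)>0$, call $(u,v)$ *usable in $i$* if it is open in $i$ or $\xi_{v,i}=1$. For $T\subseteq H_u$, let $Z_u(T)$ be the total $w$-weight of the pairs $(u,v)$ that are usable in no $i\in T$. We claim that some outcome satisfies
$$\sum_i\xi_{u,i}\le3\kappa,\qquad Z_u(T)\le r_u-|T|+3\kappa+2\qquad\text{for all }u\text{ and }T\subseteq H_u. \tag{12}$$

Give $(u,v)$ *level* $\ell\ge0$ if $h^{-6(\ell+1)}<w(u,v)\le h^{-6\ell}$. Let $w_{u,\ell}$ and $Z_{u,\ell}(T)$ be the level-$\ell$ parts of $w(u,V)$ and $Z_u(T)$. Write $\theta=|T|/\kappa$. For fixed $u$ and $T$, different nodes $v$ contribute independently to $Z_u(T)$, each with probability at most $(1-1/\kappa)^{|T|}\le e^{-\theta}$. We define three kinds of bad events.

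(a) The event $\mathcal E_u$ is that $\sum_i\xi_{u,i}>3\kappa$. Markov's inequality applied to the exponential of the sum gives $\Pr(\mathcal E_u)\le e^{(e-1)\kappa-3\kappa}\le e^{-\kappa}$.

(b) The event $\mathcal E_{u,0}$ is that some $T\subseteq H_u$ satisfies
$$Y(T):=Z_{u,0}(T)+e^{-\theta}\sum_{\ell\ge1}w_{u,\ell}>r_u-|T|+3\kappa.$$
Since $Y(T)\le r_u$, this requires $3\kappa<|T|\le r_u$. For such $T$,
$$|T|(r_u-|T|+3\kappa)-3\kappa r_u=(|T|-3\kappa)(r_u-|T|)\ge0,$$
so a violation forces $\theta Y(T)>3r_u$. By convexity, $e^{\theta x}-1\le x(e^\theta-1)$ on $[0,1]$. Hence
$$\mathbb Ee^{\theta Y(T)}\le\exp\Big(e^{-\theta}(e^\theta-1)w_{u,0}+\theta e^{-\theta}\sum_{\ell\ge1}w_{u,\ell}\Big)\le e^{r_u}.$$
The event is empty if $r_u\le3\kappa$. Otherwise, a union bound over $T$ gives $\Pr(\mathcal E_{u,0})\le2^{r_u}e^{-2r_u}\le e^{-\kappa}$.

(c) For $\ell\ge1$ with $w_{u,\ell}>0$, the event $\mathcal E_{u,\ell}$ is that some $T\subseteq H_u$ satisfies
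$$Z_{u,\ell}(T)>e^{-\theta}w_{u,\ell}+w_{u,\ell}/h+2^{-\ell}.$$
The squares of the weights involved sum to at most $h^{-6\ell}w_{u,\ell}$. Hoeffding's inequality and a union bound give
$$\Pr(\mathcal E_{u,\ell})\le2^h\exp\big(-2h^{6\ell-2}w_{u,\ell}-4\cdot2^{-\ell}h^{6\ell-1}\big).$$

Assign level $0$ to $\mathcal E_u$ and level $\ell$ to $\mathcal E_{u,\ell}$. For every $\ell\ge0$, the event $\mathcal E_{u,\ell}$ depends only on the variables $\xi_{v,i}$ for which $(u,v)$ has level $\ell$ and is blocked in $i$. Let $N(\mathcal E)$ count the variables of an event. Then
$$N(\mathcal E_u)=h,\qquad N(\mathcal E_{u,\ell})\le h^{6\ell+7}w_{u,\ell}.$$
For an event of level $\ell$, set $x_{\mathcal E}=e^{-(\ell+1)\kappa/2}$. In all three cases,
$$\Pr(\mathcal E)\le x_{\mathcal E}\exp\big(-N(\mathcal E)/h^9\big). \tag{13}$$
At level $0$, this follows from $N(\mathcal E)\le h^8$. At higher levels, it follows from the bound on $N(\mathcal E_{u,\ell})$ and from $2^{-\ell}h^{6\ell-1}\ge(\ell+1)h$.

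By (11), a given variable occurs in at most $h^{6\ell+7}+1\le h^{8(\ell+1)}$ events of level $\ell$. By (10), the sum of $x_{\mathcal E}$ over all events containing that variable is at most
$$\sum_{\ell\ge0}\big(h^8e^{-\kappa/2}\big)^{\ell+1}\le\frac1{2h^9}.$$
Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the product of $1-x_{\mathcal E'}$ over the events sharing a variable with $\mathcal E$ is at least $\exp(-N(\mathcal E)/h^9)$. By (13), the local lemma applies.

Fix an outcome in which no bad event occurs. Adding the resulting bounds in (b) and (c), and using $\sum_{\ell\ge1}(w_{u,\ell}/h+2^{-\ell})\le2$, proves (12).

*Step 4: distributing the remainder.* For each $u$, form a flow network. The source has an arc of capacity $w(u,v)$ to each $v$. There is an arc of infinite capacity from $v$ to $i\in H_u$ when $(u,v)$ is usable in $i$. Each $i\in H_u$ has an arc of capacity one to the sink.

A cut whose sink side contains exactly the indices $T\subseteq H_u$ has capacity at least
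$$r_u-|T|+w(u,V)-Z_u(T)\ge w(u,V)-3\kappa-2.$$
By the max-flow min-cut theorem, there are numbers $\varphi_i(u,v)\ge0$, positive only when $(u,v)$ is usable in $i$, such that
$$\sum_v\varphi_i(u,v)\le1,\qquad\sum_i\varphi_i(u,v)\le w(u,v),\qquad\sum_{i,v}\varphi_i(u,v)\ge w(u,V)-3\kappa-2.$$

*Step 5: the new heads.* Define the transitions of $Q_i$ from $u$ as follows:

- If $\xi_{u,i}=1$, stay at $u$.
- If $\xi_{u,i}=0$ and $i\notin H_u$, follow the arc of $F_i$.
- If $\xi_{u,i}=0$ and $i\in H_u$, move to $v$ with probability $\varphi_i(u,v)$, and otherwise stay.

An arc into a node $v$ with $\xi_{v,i}=1$ lies on no directed cycle. Every other arc of $Q_i$ either belongs to $F_i$, and stays within its component, or is open, and moves to a strictly later component. Every directed cycle of $Q_i$ is therefore a 2-cycle of $F_i$, with both probabilities equal to one. Lemma A.1 gives $Q_i\in\mathcal K_1(G)$.

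The average $A=\frac1h\sum_iQ_i$ satisfies $a\le p$ off the diagonal. At each node, the unassigned flow loses mass at most $(3\kappa+2)/h$, and the absorbing choices lose at most $3\kappa/h$. Thus
$$\|A-P\|\le\frac{2(6\kappa+2)}h\le\frac{13}{\sqrt h}.\qquad∎$$

## A.6 Proof for Theorem 4.2

**Proof:** The upper bounds follow from Proposition 4.2 and $\mathcal K_h(G)\subseteq\mathcal M_h(G)$.

For the lower bound in (5), take $L=\min\{\Delta-2,\lfloor\sqrt h\rfloor\}$ and $\omega=1/(8h)$. Then $G_L$ has maximum degree at most $\Delta$, and $L\ge\frac13\min\{\Delta,\sqrt h\}$. Uniform weights give $b=0$ in (4). Since $G_L$ has at most $11L$ nodes, every $A\in\mathcal K_h(G_L)$ satisfies
$$\|A-P_{L,\omega}\|\ge\frac1{11L}\cdot\frac{L^2}{16h}\ge\frac1{528}\min\Big\{\frac\Delta h,\frac1{\sqrt h}\Big\}.$$

For the lower bound in (6), take $L=\max\{8,\lceil\sqrt{2h}\rceil\}\le8\sqrt h$ and $\omega=L^{-2}$. Now $b\le h\le L^2/2$, so the right side of (4) is at least $1/4$. There are at most $4L$ nodes. Every $A\in\mathcal M_h(G_L)$ thus has error at least $1/(16L)\ge1/(128\sqrt h)$. ∎

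## A.7 Proofs for Lemma 4.1 and Theorem 4.3

**Proof of Lemma 4.1:** Put $\eta=d_\Phi(A,P)$, and assume that $\eta<\min\{L\omega/9,1/206\}$. We show that $\|A-P\|\le86\eta$.

Let $\nu_A(x)=\sum_v((x-Ax)(v))_+$. The entries of $x-Ax$ sum to zero, so $U\rho\psi_0x$ equals $\nu_A(x)/n$ for ReLU and $2\nu_A(x)/n$ for the modulus. By homogeneity,
$$|\nu_A(x)-\nu_P(x)|\le\eta\|x\|_1. \tag{14}$$
Write $s_u=1-p(u,u)$ and $s'_u=1-a(u,u)$. Let $N$ be a set of neighbors of $u$, and let $t\ge0$. Since $G_L$ is bipartite, $N$ spans no edge, and
$$\nu_A\Big(\delta_u+t\sum_{v\in N}\delta_v\Big)=\Big(s'_u-t\sum_{v\in N}a(v,u)\Big)_++\sum_{v\in N}\big(ts'_v-a(u,v)\big)_+. \tag{15}$$
The analogous formula holds for $P$. Taking $N=\emptyset$ gives $|s'_u-s_u|\le\eta$, so $s'_u\ge7/8-\eta>1/2$.

*Step 1: the arcs of $f$.* Let $v=f(u)$, $N=\{v\}$ and $t\in\{2,3\}$. Since $p(v,u)=0$, equations (14) and (15) show that
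$$D_t:=p(u,v)-a(u,v)-\min\{s'_u,\ t\,a(v,u)\}$$
satisfies $|D_t|\le2(1+t)\eta$. Call $u$ *good* if $3a(v,u)\le s'_u$. For a good node,
$$p(u,f(u))-a(u,f(u))=3D_2-2D_3\le34\eta. \tag{16}$$

Every exit is good, since otherwise $D_3\le p(u,v)-s_u+\eta=\eta-L\omega<-8\eta$. Next suppose that $v=f(u)$ is good. As $f(v)\ne u$, inequality (16) at $v$ gives $a(v,u)\le1/8+34\eta$. Hence $3a(v,u)\le7/8-\eta\le s'_u$, and $u$ is good. Every orbit of $f$ reaches an exit, so all nodes are good.

*Step 2: the light arcs.* Let $u$ be an exit, let $N$ be the set of outer nodes, and put $t=\omega/(1-L\omega)$. Then $tL\le1/7$, and $ts_v=\omega$ for $v\in N$. The value of $\nu_P$ on the signal in (15) is $s_u$. For $v\in N$ we have $s_v=p(v,0)$, so (16) gives $a(v,u)\le s'_v-a(v,0)\le35\eta$. Equations (14) and (15) now yield
$$s_u+(1+tL)\eta\ \ge\ s_u-\eta-35tL\eta+\sum_{v\in N}(\omega-a(u,v))_+-tL\eta.$$
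Thus $\sum_{v\in N}(\omega-a(u,v))_+\le8\eta$.

At any node, the diagonal, the arc of $f$ and the light arcs contribute at most $\eta$, $34\eta$ and $8\eta$, respectively, to $\sum_v(p(u,v)-a(u,v))_+$. Therefore $\|A-P\|\le86\eta$. ∎

**Proof of Theorem 4.3:** Apply Lemma 4.1 to the two examples of Appendix A.6. In the first, $L\omega=L/(8h)\ge\frac1{24}\min\{\Delta/h,h^{-1/2}\}$. In the second, $L\omega=1/L\ge1/(8\sqrt h)$. Each term in the minimum of Lemma 4.1 is thus at least an absolute constant times the claimed rate.

For the upper bounds, every kernel has norm one, so $\|A^t-P^t\|\le t\|A-P\|$. Each wavelet has norm at most $2$, and corresponding wavelets of $A$ and $P$ differ in norm by at most $2^J\|A-P\|$. The nonlinearity is $1$-Lipschitz and fixes zero. Replacing the wavelets one at a time shows that a coefficient of order $l\ge1$ changes by at most
$$l\,2^{\,l-1+J}\,\|A-P\|\;U|x|.$$
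Summing over the coefficients gives $d_\Phi(A,P)\le C(m,J)\|A-P\|$. Proposition 4.2 completes the proof. ∎
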